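# GENERALIZED PROGRAMMING WITHOUT INCREASING PRECISION: UNBOUNDED LIGHT-TAILED NOISE CAN REPLACE THE COSTS IN THE MASTER PROGRAM

Claude

*Autonomous unpublished manuscript*

## FOREWORD

When generalized programming is combined with sampling, the cost estimates in the master program are normally made more and more precise. This paper asks what happens if each grid point receives one estimate, which is never revised.

Suppose the subproblems are solved with vanishing error. We show that the method still reaches the exact optimum if the underestimation errors are unbounded and have sufficiently light tails. The estimates may be biased, and may even be independent normal numbers unrelated to the problem. For identically distributed noise the tail condition is necessary and sufficient for convergence on all problems. For errors of normal type we find the worst-case rate, which is slow, and show that under a moment condition one quasigradient step per iteration suffices in the subproblem.

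## 1. INTRODUCTION

Gaivoronski and Nazareth [5] adapted Wolfe's generalized programming method (see Dantzig [2]) to stochastic programs whose objective can only be sampled. Their problem is

$$\text{minimize } F(x)=\langle c,x\rangle+\mathbf E\,Q(x,w)\quad\text{s.t. } Ax=b,\ x\in B, \tag{1.1a}$$

$$Q(x,w)=\min_{y\in Y}\{\langle q(w),y\rangle \mid W(w)y=h(w)-T(w)x\}. \tag{1.1b}$$

Here $B$ and $Y$ are bounded boxes, $A$ has $m$ rows, and (1.1b) is feasible for $x\in B$. We allow $F$ to be any continuous convex function on $B$, and write $F^*$ for the optimal value.

Given grid points $x^1,\dots,x^k$ with recorded costs $f_1,\dots,f_k$, put $a_j=Ax^j-b$. The method alternates between two problems.

**Master:**

$$z_k=\min\Big\{\sum_{j\le k} f_j\lambda_j \ \Big|\ \sum_{j\le k} a_j\lambda_j=0,\ \sum_{j\le k}\lambda_j=1,\ \lambda\ge0\Big\}. \tag{1.2}$$

Its solution is denoted by $\lambda^k$, and the multipliers of the first constraint by $\pi^k$. The current decision is $\bar x^k=\sum_j\lambda_j^kx^j$.

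**Subproblem:**

$$\underset{x\in B}{\text{minimize}}\ F(x)-\langle\pi^k,Ax-b\rangle . \tag{1.3}$$

Convergence is proved in [5] under the assumption that the errors in the costs of the newest point and of the points used by the master tend to zero. Two rules are given there for enlarging the samples so that this holds. Our question is whether the samples have to be enlarged at all.

One expects that they do. The master prefers points whose costs were underestimated, and an estimate that is never revised can mislead it forever. Later work agrees with this expectation. Inexact bundle methods guarantee an accuracy of the order of the oracle error (Kiwiel [11], de Oliveira, Sagastizábal and Lemaréchal [3]). Stochastic decomposition keeps updating its old cuts (Higle and Sen [8]). Leclère [12] shifts sampled cuts by a confidence radius and shows that unshifted ones can cause permanent stalling. Single observation search gains precision by averaging over nearby points (Kiatsupaibul, Smith and Zabinsky [10]).

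Bounded errors can indeed stall the method, as we show by an example. Unbounded errors behave differently.

a) If the errors $F(x^j)-f_j$ are unbounded above with uniformly light upper tails, and the error in solving (1.3) tends to zero, then $F(\bar x^k)\to F^*$ almost surely (Theorem 1). The bias and variance may depend on the point. In particular, *the $f_j$ may be independent standard normal numbers*.

b) Theorem 2 characterizes the distributions which can replace the normal one in this last statement, both for almost sure convergence and for convergence in probability.

c) Consider errors of normal type, which include those from one scenario of (1.1b) with suitably nondegenerate normal costs $q$. If the quasigradients have bounded eighth moments, one quasigradient step per iteration gives $F(\bar x^k)-F^*=O(\log\log k/\sqrt{\log k})$ almost surely (Theorem 3). The same rate holds with exact subproblem solutions, and in that case no faster rate holds for all problems (Theorem 4).

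The closest results that we know concern pure random search with additive, identically distributed noise. There the best single observation identifies a nearly optimal point when the extremes of the noise are stable in the sense of Gnedenko [7]; see Rubinstein and Weissman [15] and Devroye and Krzyżak [4]. The idea that stability of extremes can substitute for averaging belongs to that literature. In those results, however, the observations carry all the information about $F$, and a point-dependent bias or variance can destroy convergence. Here the multipliers correct both.

It is also known that localization methods can recover primal solutions without function values by constructing accuracy certificates (Nemirovski, Onn and Rothblum [13], Gladin, Gasnikov and Dvurechensky [6]). Those are different and much faster algorithms. Our results concern the unmodified master (1.2), which treats wrong costs as if they were exact.

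Section 2 states the algorithm, proves convergence, and examines the assumptions. Section 3 treats nonlinear constraints and discusses limitations.

## 2. A CONCEPTUAL ALGORITHM

**Step 1** (Initialize). Fix $x^1,\dots,x^{k_0}\in B$ such that the convex hull of $a_1,\dots,a_{k_0}$ contains a ball of radius $\rho>0$ about the origin. Record costs $f_1,\dots,f_{k_0}$, solve (1.2), set $k=k_0$ and go to Step 4.

**Step 2** (Record a cost). Obtain a number $f_k$. Leave all earlier costs unchanged.

**Step 3** (Solve master). If $f_k-\langle\pi^{k-1},a_k\rangle<z_{k-1}$, call the index $k$ *improving* and take any optimal $\lambda^k,\pi^k$. Otherwise keep the previous solution and multipliers, which remain optimal.

**Step 4** (New grid point). Choose an approximate solution $x^{k+1}\in B$ of (1.3).

**Step 5** (Iterate). Increase $k$ by one and go to Step 2.

The condition in Step 1 is assumption 1 of [5, Theorem 1]. All choices are assumed measurable. Let $\mathbf B_j$ be the $\sigma$-field of the history up to the choice of $x^j$, before $f_j$ is observed. Define

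$$e_j=F(x^j)-f_j,\qquad M_k=\max_{j\le k}e_j,\qquad G_j(t)=\mathbf P(e_j>t\mid\mathbf B_j),$$

and let $j(k)$ be the first index attaining $M_k$. The letter $C$ denotes positive constants which may change from line to line.

For the dual description of the method, put

$$\varphi(x,\pi)=F(x)-\langle\pi,Ax-b\rangle,\qquad \psi(\pi)=\min_{x\in B}\varphi(x,\pi),$$

$$D_k=F^*-\psi(\pi^k)\ge0,\qquad \delta_j=\varphi(x^j,\pi^{j-1})-\psi(\pi^{j-1})\ge0\quad(j>k_0).$$

Thus $\delta_j$ is the error made in Step 4. The values $z_k$ are nonincreasing, and linear programming duality gives

$$z_k=\min_{i\le k}\,[\varphi(x^i,\pi^k)-e_i]. \tag{2.1}$$

The algorithm is therefore Kelley's method [9] for maximizing $\psi$, with each cut displaced by its error $e_i$.

We measure progress by

$$\Gamma_k=z_k+M_k-F^*=\Big[\sum_j\lambda_j^kF(x^j)-F^*\Big]+\sum_j\lambda_j^k(M_k-e_j). \tag{2.2}$$

Both terms on the right are nonnegative, and $0\le F(\bar x^k)-F^*\le\Gamma_k$. The second term explains what will happen. The errors at the points used by the master become large, but they become nearly *equal*, and a common shift of the costs does not affect the solution of (1.2).

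Finally, put $\bar\pi^k=\sum_j\lambda_j^k\pi^{j-1}$, with $\pi^i=0$ for $i<k_0$.

**Theorem 1.** Suppose that:

1. $\sup_je_j=\infty$ a.s.
2. For every $\eta>0$ there are constants $r_n$ with $\sum_n r_n<\infty$ such that $G_j((n+1)\eta)\le r_nG_j(n\eta)$ a.s. for all $j,n\ge1$.
3. $\delta_j\to0$ a.s.

Then almost surely $\Gamma_k\to0$, $F(\bar x^k)\to F^*$ and $\psi(\bar\pi^k)\to F^*$. In particular, every accumulation point of $\bar x^k$ is optimal.

We prepare the proof with two lemmas. Fix $V\ge\max\{2,\max_BF-\min_BF\}$. For every $\pi$, some $i\le k_0$ satisfies $\langle\pi,a_i\rangle\ge\rho\|\pi\|$. Using this $i$ in the definition of $\psi$, and then in (2.1) together with $\Gamma_k\ge0$, we obtain

$$\rho\|\pi^k\|\le V+D_k,\qquad \rho\|\pi^k\|\le V+M_k-\min_{i\le k_0}e_i. \tag{2.3}$$

For $0<\varepsilon\le1$, partition $B$ into at most $C\varepsilon^{-m-1}$ Borel sets, called *$\varepsilon$-cells*, on each of which $F$ varies by at most $\varepsilon$ and $Ax$ by at most $\varepsilon\rho/V$ in norm. For $j>k_0$ let

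$$\theta_j=\varphi(x^j,\pi^{j-1})-z_{j-1}.$$

This number is $\mathbf B_j$-measurable, and $j$ is improving exactly when $e_j>\theta_j$. If $i<j$ and $x^i,x^j$ lie in one $\varepsilon$-cell, then (2.1) gives

$$e_i\le\varphi(x^i,\pi^{j-1})-z_{j-1}\le\theta_j+\varepsilon+\varepsilon\rho\|\pi^{j-1}\|/V. \tag{2.4}$$

**Lemma 1.** If $i<j\le k$, $j>k_0$, and $x^i,x^j$ lie in one $\varepsilon$-cell, then

$$\Gamma_k+\tfrac12D_{j-1}\le M_k-e_i+2\varepsilon+\delta_j .$$

*Proof.* Since $z_k\le z_{j-1}$,

$$\theta_j=F^*-D_{j-1}+\delta_j-z_{j-1}\le M_k-\Gamma_k-D_{j-1}+\delta_j.$$

By (2.3), the last term in (2.4) is at most $\varepsilon+D_{j-1}/2$. Substitute both bounds in (2.4). ∎

Say that a cell *skips* the interval $(t,t+\eta]$ if there is a first index $j$ with $x^j$ in the cell and $e_j>t$, and this index has $e_j>t+\eta$.

**Lemma 2.** If $G_j(t+\eta)\le rG_j(t)$ a.s. for all $j$, then a given cell skips $(t,t+\eta]$ with probability at most $r$.

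*Proof.* Let $H_j\in\mathbf B_j$ be the event that $x^j$ lies in the cell and no earlier point of the cell has error above $t$. The events $H_j\cap\{e_j>t\}$ are disjoint. Hence the probability of a skip is

$$\sum_j\mathbf E[1_{H_j}G_j(t+\eta)]\le r\sum_j\mathbf E[1_{H_j}G_j(t)]\le r.\qquad∎$$

The lemmas combine as follows. Suppose that $j>k_0$, that $(n+1)\eta<e_j\le(n+2)\eta$, and that the cell of $x^j$ does not skip $(n\eta,(n+1)\eta]$. The first index $i$ in that cell with $e_i>n\eta$ is then smaller than $j$, and $e_i>e_j-2\eta$. Consequently

$$\Gamma_k+\tfrac12D_{j-1}\le M_k-e_j+2\eta+2\varepsilon+\delta_j\qquad(k\ge j). \tag{2.5}$$

**Proof of Theorem 1.** Fix $\varepsilon=\eta\le1$. By assumption 2, Lemma 2 and the Borel–Cantelli lemma, almost surely only finitely many intervals $(n\eta,(n+1)\eta]$, $n\geq 1$, are skipped by any cell. Together with assumption 3 and (2.5), this gives a finite random $t_1$ such that

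$$\Gamma_k+\tfrac12D_{j-1}\le M_k-e_j+5\eta\qquad\text{whenever } j\le k,\ e_j>t_1. \tag{2.6}$$

By assumption 1 we may take $j=j(k)$ for all large $k$, which gives $\Gamma_k\le5\eta$. Letting $\eta\to0$ along a sequence proves $\Gamma_k\to0$, and hence the assertions about $\bar x^k$.

By concavity, $0\le F^*-\psi(\bar\pi^k)\le\sum_j\lambda_j^kD_{j-1}$. For large $k$, the indices with $e_j\ge M_k/2$ contribute at most $2\Gamma_k+10\eta$ to this sum, by (2.6) and (2.2). The other indices have total weight at most $2\Gamma_k/M_k$, by (2.2). For them $D_{j-1}\le V+C\|\pi^{j-1}\|=O(M_k)$ by (2.3), so they contribute $O(\Gamma_k)$. Thus $\psi(\bar\pi^k)\to F^*$. ∎

We now examine the assumptions, beginning with the first two. Let $\xi_1,\xi_2,\dots$ be independent and identically distributed, with $\xi_j$ independent of $\mathbf B_j$, and put $G(t)=\mathbf P(\xi_1>t)$. In the next theorem a "problem" includes its initial points, and "convergence" means $F(\bar x^k)\to F^*$ a.s.

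**Theorem 2.** The following statements are equivalent.

(i) $G$ is everywhere positive, and for every $\eta>0$

$$\sum_{n\ge1}\frac{G((n+1)\eta)}{G(n\eta)}<\infty. \tag{2.7}$$

(ii) Convergence holds on every problem whenever $\delta_j\to0$ a.s. and $f_j=\beta_j-\xi_j$, where the $\beta_j$ are $\mathbf B_j$-measurable and bounded in absolute value by a constant.

(iii) Convergence holds on every problem whenever $\delta_j=0$ and $f_j=-\xi_j$.

(iv) $G$ is everywhere positive, and convergence holds on every problem whenever $\delta_j=0$ and $f_j=F(x^j)-\xi_j$.

The same equivalences hold for convergence in probability if (2.7) is replaced by the condition that the terms of the series tend to zero.

The latter condition is Gnedenko's criterion [7] for the law of large numbers for maxima. Tests of the kind (2.7) govern the almost sure stability of maxima (Barndorff-Nielsen [1], Resnick and Tomkins [14]). We shall not need those results. The tail $\exp(-t^p)$ satisfies either condition exactly when $p>1$. The tail $t^{-t}$ gives convergence in probability on every problem, but fails to give almost sure convergence on some.

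For necessity we use the test problem

$$\text{minimize } g(x_2)+g(x_3)\quad\text{s.t. } x_1+x_2-x_3=0,\quad x\in[-1,1]\times[0,1]^2, \tag{2.8}$$

where $g$ is continuous, convex and nondecreasing, with $g(0)=0$. Here $F^*=0$. The initial points are $(\pm1,0,0)$. Let $\mu(p)$ be the smallest minimizer of $g(s)-ps$ on $[0,1]$; it is nondecreasing in $p$. We solve (1.3) exactly by taking $(1,\mu(\pi),0)$ if $\pi\ge0$ and $(-1,0,\mu(-\pi))$ if $\pi<0$.

All columns then have $1\le|a_j|\le2$. We call a column positive or negative according to the sign of $a_j$. Every vertex of the master's feasible set uses one column of each sign, each with weight at least $1/3$. By complementary slackness the optimal multiplier is unique.

**Lemma 3.** In (2.8) let $f_j=\beta_j-\xi_j$, with $0\le\beta_j\le F(x^j)$ and $\sup_j\xi_j=\infty$. If $j>2$ and $\xi_j\ge J+\max_{i<j}\xi_i$ with $J>0$, then

$$F(\bar x^k)\ge g\big(\mu(J/6)/3\big)\quad\text{for some }k\ge j.$$

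*Proof.* We first show that $|\pi^n|\ge J/6$ for $n=j-1$ or $n=j$. Suppose $|\pi^{j-1}|<J/6$. Since $g(\mu(p))\le p\mu(p)\le p$ for $p\ge0$, we have $\beta_j<J/6$, and so $f_i-f_j>5J/6$ for all $i<j$. Some $i<j$ has $\lambda_i^j>0$, and for this index

$$f_i-\pi^ja_i=z_j\le f_j-\pi^ja_j.$$

Therefore $4|\pi^j|>5J/6$, which proves the claim.

Let $k$ be the first improving index after $n$. It exists, since otherwise the costs would be bounded below. The point $x^k$ is generated by $\pi^n$. Its column cuts off the unique dual solution, so $z_k<z_{k-1}$. Every optimal vertex therefore uses column $k$, and $\lambda_k^k\ge1/3$. Thus $\bar x_2^k$ or $\bar x_3^k$ is at least $\mu(J/6)/3$. ∎

We also use a classical property of records (see Shorrock [16]). Let $G$ be positive. Say that the sequence $\xi$ skips $(t,t']$ if its first term above $t$ exceeds $t'$. This event has probability $G(t')/G(t)$, and such events are independent for disjoint intervals. Indeed, the first term above $t$ is independent of the string of terms preceding it, and that string determines all skips below $t$.

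**Proof of Theorem 2.** *(i) implies (ii).* The difference $e_j-\xi_j$ is $\mathbf B_j$-measurable and bounded in absolute value by a constant $R$. Every interval of length $\eta$ contains one of the form $[i\eta/2,(i+1)\eta/2]$ with integer $i$. Hence assumption 2 holds with

$$r_n=\max\Big\{\frac{G((i+1)\eta/2)}{G(i\eta/2)}\ :\ |i-2n|\le 2R/\eta+1\Big\}.$$

Assumption 1 holds because $G$ is positive, so Theorem 1 applies.

Suppose now only that the terms of (2.7) tend to zero for every $\eta$. Then $r_n\to0$. Let $t_k$ be the largest integer with $G(t_k)\ge1/k$. We have $t_k\to\infty$ and

$$kG(t_k+2)\le\frac{G(t_k+2)}{G(t_k+1)}\to0,\qquad kG(t_k-1)\ge\frac{G(t_k-1)}{G(t_k)}\to\infty .$$

So $M_k\in[t_k-R-1,t_k+R+2]$ with probability tending to one. Fix $\varepsilon=\eta\le1$. The number of cells, and the number of $n$ with $|n\eta-t_k|\le R+3$, are bounded in $k$. By Lemma 2, with probability tending to one no cell skips $(n\eta,(n+1)\eta]$ for any such $n$. Then (2.5) gives $\Gamma_k\le4\eta+\delta_{j(k)}$ provided $j(k)>k_0$. Since $j(k)\to\infty$ a.s., it follows that $\Gamma_k\to0$ in probability.

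Clearly (ii) implies (iii), and (i) with (ii) implies (iv). It remains to show that (iii) and (iv) fail when (i) fails. There are three cases.

*The noise is bounded above.* Only (iii) needs an argument. Let $\bar\xi$ be the essential supremum of $\xi_1$. Minimize $2x_1+x_2$ on $[-1,1]\times[0,1]$ subject to $x_1=0$, starting from $(\pm1,1)$. With positive probability $\xi_1,\xi_2\ge\bar\xi-1$. On this event (2.1) gives $|\pi^k|\le\max(f_1,f_2)-z_k\le1$, so every new point is $(-1,0)$. The point $(1,1)$ keeps weight $1/2$, and $F(\bar x^k)-F^*\ge1/2$ for all $k$.

In the other two cases $G$ is positive and the condition fails for some $\eta$. We use (2.8) with $g(s)=\kappa s$ and $\kappa=\eta/7$. Its columns are *inner* ($|a_j|=1$, $F(x^j)=0$) or *outer* ($|a_j|=2$, $F(x^j)=\kappa$). An outer column is generated exactly when $|\pi|>\kappa$. The costs in both (iii) and (iv) have the form required in Lemma 3.

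*The series diverges.* By the second Borel–Cantelli lemma, $\xi$ a.s. skips infinitely many intervals $(n\eta,(n+1)\eta]$, $n\ge1$. Lemma 3 with $J=\eta$ gives $F(\bar x^k)\ge\kappa/3$ infinitely often.

*The terms do not tend to zero.* There are $r>0$ and arbitrarily large $t$ with $G(t+\eta)\ge rG(t)$. Put $k=\lceil1/G(t)\rceil$. Consider the event that exactly two of $\xi_1,\dots,\xi_k$ exceed $t$, that both exceed $t+\eta$, and that their indices satisfy $2<i<j$. Its probability is

$$\binom{k-2}{2}G(t+\eta)^2(1-G(t))^{k-2},$$

which exceeds $r^2/6$ for large such $t$. We show that $F(\bar x^k)\ge\kappa/3$ on this event.

Add $t$ to all costs, which changes neither $\lambda$ nor $\pi$. Then $f_i,f_j<-6\kappa$, while the other costs up to index $k$ are nonnegative. Suppose column $i$ is negative; the other case is symmetric. A positive column $n$ used at iteration $j-1$ satisfies

$$\pi^{j-1}(a_n-a_i)\ge f_n-f_i>6\kappa.$$

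So $\pi^{j-1}>\kappa$, and column $j$ is positive and outer. The vertex $\{i,j\}$ has negative value. A vertex with two inner columns can have negative value only if it contains $i$. In that case its value is at least $f_i/2$, while $\{i,j\}$ has value $\frac23f_i+\frac13f_j<f_i/2$. Thus every optimal vertex at iteration $k$ contains an outer column. Since $F$ is linear, $F(\bar x^k)\ge\kappa/3$, and convergence in probability fails. ∎

Errors which come from sampling (1.1b) are usually not identically distributed. We next describe a class of such errors which satisfies assumptions 1 and 2.

Say that the errors are of *normal type* if there are constants $d,R$ and $\alpha>0$ such that, given $\mathbf B_j$, the error $e_j$ is distributed as

$$\max_{(\beta,v)\in K}\,[\beta+\langle v,\gamma\rangle]. \tag{2.9}$$

Here $\gamma$ is standard normal in $R^d$, and $K$ is a nonempty random compact set independent of $\gamma$, whose law may depend on the history. We require that $|\beta|,\|v\|\le R$ on $K$, and that with conditional probability at least $\alpha$ the set $K$ contains a pair with $\|v\|\ge\alpha$. There are two main examples.

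1. *One scenario per point.* Let $f_j=\langle c,x^j\rangle+Q(x^j,w^j)$ with a fresh scenario $w^j$, and let $q=\bar q+S\gamma$ with $\gamma$ independent of $(W,h,T)$. Assume that for each $x\in B$, with probability at least $\alpha$, some feasible $y$ has $\|S^Ty\|\ge\alpha$. Then $K$ consists of the pairs $(\mathbf EQ(x,w)-\langle\bar q,y\rangle,\,-S^Ty)$ with $x=x^j$ and $y$ feasible.

2. *Normal noise.* For any problem, let $f_j=-\xi_j$ or $f_j=F(x^j)-\xi_j$ with standard normal $\xi_j$. Then $K$ is a single point.

**Lemma 4.** For errors of normal type there are constants $c_0,C>0$ and $t_0\ge1$ such that, for all $j$, $t\ge t_0$ and $\eta>0$,

$$G_j(t)\ge\exp(-Ct^2),\qquad G_j(t+\eta)\le\exp(-c_0\eta t)\,G_j(t),\qquad G_j(t+1/t)\ge c_0G_j(t). \tag{2.10}$$

*Proof.* The first bound follows from $G_j(t)\ge\alpha\mathbf P(\gamma_1>(t+R)/\alpha)$.

Fix $K$, and let $U_t$ be the set of $\gamma$ for which (2.9) exceeds $t$. For $\nu>0$ a change of variables gives

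$$\mathbf P(\gamma\in\nu U)=\nu^d\,\mathbf E\big[\exp\big((1-\nu^2)\|\gamma\|^2/2\big);\ \gamma\in U\big]. \tag{2.11}$$

Let $t\ge\max(1,3R)$ and take $\nu=(t+R)/(t+\eta+R)$. Then $\nu U_{t+\eta}\subset U_t$, and $\|\gamma\|\ge(t+\eta-R)/R$ on $U_{t+\eta}$. Also $1-\nu^2\ge\eta/(t+\eta+R)$ and $\nu\ge\exp(-\eta/t)$. Hence

$$\mathbf P(\gamma\in U_t)\ge\exp\Big(\frac{\eta t}{6R^2}-\frac{d\eta}{t}\Big)\mathbf P(\gamma\in U_{t+\eta}).$$

Averaging over $K$ gives the second bound for large $t_0$.

Now take $\nu=1+2/t^2$. On $U_t$ the maximizing pair has $\langle v,\gamma\rangle>t/2$, so $\nu U_t\subset U_{t+1/t}$. Since $\nu^2-1\le8/t^2$, averaging (2.11) over $K$ gives, for any $C_1>0$,

$$G_j(t+1/t)\ge\exp(-4C_1^2)\,\big[G_j(t)-\mathbf P(\|\gamma\|>C_1t)\big].$$

By the first bound, the bracket is at least $G_j(t)/2$ when $C_1$ is a large enough constant. ∎

The second bound gives assumption 2. It also gives $G_j(t)\le\exp(-c_0t^2/4)$ for $t\ge2t_0$, while the first gives $\mathbf P(M_k\le t)\le(1-\exp(-Ct^2))^k$. By the Borel–Cantelli lemma, almost surely

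$$C^{-1}\sqrt{\log k}\le M_k\le C\sqrt{\log k}\quad\text{for large }k. \tag{2.12}$$

In particular assumption 1 holds.

We turn to assumption 3 and the two procedures proposed in [5] for Step 4.

*Random search.* In [5] it suffices that $\liminf\delta_j=0$, which permits random search. The following example shows that this is not enough here. It also shows the difference between bounded and unbounded errors. Take $B=[-1,1]\times[0,1]$, the constraint $x_1=0$, initial points $(\pm1,1)$, $c=0$, and

$$Q(x,w)=\min\{qy\mid y=1+x_2,\ 0\le y\le2\},\qquad \mathbf Eq=1.$$

Then $F=1+x_2$, and exact solutions of (1.3) have $x_2=0$. Use one scenario per point.

- If $q$ equals $-1$ or $3$ with equal probabilities, then with probability $1/4$ both initial costs are $-2$. With exact subproblem solutions all later costs are at least $-1$, so $\bar x^k$ stays at the worst feasible point.

- If $q$ is normal with the same mean and variance, and the subproblems are solved exactly, then $\bar x^k$ tends a.s. to the optimum by Theorem 1.

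- If $q$ has this normal law but the new points are independent and uniform in $B$, then $\bar x^k$ tends a.s. to the worst feasible point.

To prove the last claim, put $\ell_k=2\sqrt{2\log k}$. Almost surely $\min_{j\le k}q_j\sim-\ell_k$, and the same holds for the points in each rectangle $\{\pm x_1>0,\ x_2>1-\varepsilon\}$. Therefore

$$-(1+\bar x_2^k)(1+o(1))\ell_k\le z_k\le-(2-\varepsilon)(1+o(1))\ell_k,$$

and $\bar x_2^k\to1$. Yet $\liminf\delta_j=0$ a.s. Indeed, $|\pi^k|=O(\sqrt{\log k})$ by (2.3) and (2.12), and $x^{k+1}$ falls infinitely often within distance $1/\log k$ of a solution of (1.3).

*Stochastic quasigradients.* In [5] the number of quasigradient steps per iteration tends to infinity. For errors of normal type one step is enough. At $k=k_0$ and at each improving index $k$, start a new *run* from $\chi^1=x^k$. Until the next improving index, take for $s=1,2,\dots$

$$x^{k+s}=\frac1s\sum_{i=1}^s\chi^i,\qquad \chi^{s+1}=P_B(\chi^s-s^{-1/2}\zeta^s),\qquad \zeta^s=\hat\zeta^s-A^T\pi^k. \tag{2.13}$$

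Here $P_B$ is projection onto $B$, and $\hat\zeta^s$ is computed from a fresh scenario. We assume that its conditional mean is a subgradient of $F$ at $\chi^s$, and that its conditional eighth moment is bounded by a constant.

For (1.1) one may take $\hat\zeta^s=c-T^T\sigma$, where $\sigma$ is a basic optimal multiplier of (1.1b). The moment condition holds, for instance, if $W$ is fixed, $T$ is bounded and $q$ has a finite eighth moment. An iteration then requires at most two second-stage problems. Because of the restarts, (2.13) is not guaranteed to satisfy assumption 3, so a further argument is needed.

**Theorem 3.** Let the errors be of normal type. Suppose that either

(A) $\delta_j=O(1/\sqrt{\log j})$ a.s., or

(B) Step 4 follows (2.13), under the stated conditions on $\hat\zeta^s$.

Then almost surely

$$F(\bar x^k)-F^*\le\Gamma_k=O\Big(\frac{\log\log k}{\sqrt{\log k}}\Big),$$

and only $O((\log k)^{m+3})$ of the first $k$ indices are improving.

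*Proof.* Throughout, $t$ is a large integer.

*Reduction to the index $j(k)$.* Take $\varepsilon=1/t$ and $\eta=2(m+5)(\log t)/(c_0t)$. There are at most $Ct^{m+1}$ cells, and at most $t^2$ values of $n$ with $n\eta\in[t/2,t]$. By Lemmas 2 and 4, each corresponding skip has probability at most $t^{-m-5}$. So almost surely none occurs for large $t$. Applying (2.5) with $t=\lceil M_k\rceil$ and $j=j(k)$ gives

$$\Gamma_k\le C\frac{\log M_k}{M_k}+\delta_{j(k)}\quad\text{for large }k.$$

By (2.12), the rate follows once we know that

$$\delta_{j(k)}=O(1/M_k)\quad\text{a.s.} \tag{2.14}$$

In case (A) this is a consequence of $M_k=M_{j(k)}$ and (2.12).

*Counting improving indices.* Let

$$I_t=\{j>k_0:\ M_{j-1}\le t\ \text{ and }\ \min_{i\le k_0}e_i\ge-t\}.$$

Membership of $j$ in $I_t$ is decided at iteration $j-1$. For $j\in I_t$ we have $\rho\|\pi^{j-1}\|\le V+2t$ by (2.3), and $z_{j-1}\le\max_BF+t$. Hence $\theta_j\ge-Ct$.

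Call $j\in I_t$ *deep* if $e_j>\theta_j+1/t$. Use cells with $\varepsilon=1/(4t^2)$. By (2.4), the error at a deep index exceeds every earlier error in its cell by at least $1/(2t)$. Errors at deep indices are at least $-Ct$, and at most one of them exceeds $t$. Thus each cell contains at most $Ct^2$ deep indices, and there are at most $Ct^{2m+4}$ in all.

For every $\theta\le t$ we have $G_j(\theta)\le CG_j(\theta+1/t)$. This follows from the third bound in (2.10) when $\theta\ge t_0$, and from the first when $\theta<t_0$. Let $N_t$ count the improving $j\in I_t$ with $e_j\le t$. Such indices have $\theta_j\le t$, so

$$\mathbf EN_t\le\mathbf E\sum_j1_{\{j\in I_t,\ \theta_j\le t\}}G_j(\theta_j)\le C\,\mathbf E\sum_j1_{\{j\in I_t\}}G_j(\theta_j+1/t)\le Ct^{2m+4}. \tag{2.15}$$

The last step holds because the last expectation is the expected number of deep indices.

By Markov's inequality and the Borel–Cantelli lemma, a.s. $N_t\le t^{2m+5}$ for all large $t$ that are powers of two. Take the least such $t\ge M_k$. For large $k$, every improving index up to $k$ is counted in $N_t$, and (2.12) gives the asserted count.

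*Proof of (2.14) in case (B).* Consider a run begun at an index $k$ with $k+1\in I_t$. Condition on the history at its start, and imagine the run continued forever with the same $\pi^k$. Let $x^*$ solve (1.3), let $\delta^{(s)}$ be the subproblem error of the $s$-th average, and let $\bar\zeta^i$ be the conditional mean of $\zeta^i$. Convexity and the usual summation of projection inequalities (see Zinkevich [17]) give

$$s\,\delta^{(s)}\le\frac{(\operatorname{diam}B)^2}{2}\sqrt s+\frac12\sum_{i\le s}\frac{\|\zeta^i\|^2}{\sqrt i}+\sum_{i\le s}\langle\bar\zeta^i-\zeta^i,\chi^i-x^*\rangle .$$

Since $\|\pi^k\|\le Ct$, the middle term has $L^4$ norm at most $Ct^2\sqrt s$. The last term is a martingale whose increments have bounded fourth moments, so by Burkholder's inequality its $L^4$ norm is at most $C\sqrt s$. Hence

$$\mathbf P(\delta^{(s)}>1/t)\le Ct^{12}/s^2.$$

The expected number of points of the run with subproblem error above $1/t$ is therefore at most $Ct^{12}$.

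Every $j\in I_t$ comes from such a run, and there are at most $1+N_t$ of these runs. By (2.15), the expected number of $j\in I_t$ with $\delta_j>1/t$ is at most $Ct^{2m+16}$. This property of $j$ is $\mathbf B_j$-measurable. Consequently

$$\mathbf P\big(\text{some } j\in I_t\text{ has }\delta_j>1/t\text{ and }e_j>t-1\big)\le Ct^{2m+16}\exp\big(-c_0(t-1)^2/4\big).$$

These probabilities are summable, so a.s. no such $j$ exists for large $t$. For large $k$ and $t=\lceil M_k\rceil$, the index $j(k)$ belongs to $I_t$ and has $e_{j(k)}>t-1$. Therefore $\delta_{j(k)}\le1/t$, which proves (2.14). ∎

The rate in case (A) cannot be replaced by any faster one.

**Theorem 4.** Let $\omega_k>0$ tend to zero, and let the $\xi_j$ be standard normal. There is a problem (2.8) on which, with the exact subproblem solutions specified there and with either $f_j=F(x^j)-\xi_j$ or $f_j=-\xi_j$,

$$\limsup_{k\to\infty}\frac{(F(\bar x^k)-F^*)\sqrt{\log k}}{\omega_k\log\log k}=\infty\quad\text{a.s.}$$

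*Proof.* For integers $t\ge6$ put $J_t=(\log t)/(3t)$. The normal hazard rate is at most $3t$ on $[t,2t]$. So $\xi$ skips a given subinterval of length $J_t$ with probability at least $1/t$. There are $\lfloor t/J_t\rfloor$ disjoint such subintervals, and by independence the probability that none is skipped is at most $\exp(-2t/\log t)$.

Thus a.s., for every large $t$, some $j>2$ has $\xi_j>t$ and $\xi_j\ge J_t+\max_{i<j}\xi_i$. Since eventually $\xi_j\le2\sqrt{\log j}$, this index has $\log j\ge t^2/4$. Lemma 3 supplies $k\ge j$ with

$$F(\bar x^k)\ge g(\mu(J_t/6)/3),\qquad \frac{\log\log k}{\sqrt{\log k}}\le12J_t .$$

Choose integers $6\le t_1<t_2<\cdots$ such that $\omega_k\le12^{-n}$ whenever $\log k\ge t_n^2/4$. Define $g$ by $g(0)=0$ and $g'=J_{t_n}/7$ on $(6^{-n},6^{1-n})$, $n\ge1$. This function is convex, and $\mu(J_{t_n}/6)\ge6^{1-n}$. For the index $k$ obtained from $t=t_n$,

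$$F(\bar x^k)\ge g(2\cdot6^{-n})\ge6^{-n}J_{t_n}/7.$$

The ratio in the theorem is therefore at least $2^n/84$ at this index. ∎

## 3. EXTENSION

The argument also covers the problem

$$\text{minimize } F(x)\quad\text{s.t. } p(x)\le0,\ x\in B,$$

where $B$ is compact and convex, and $F$ and the components of $p=(p_1,\dots,p_m)$ are continuous and convex. Replace $Ax-b$ by $p(x)$ throughout, and replace the first constraint of (1.2) by $\sum_j\lambda_jp(x^j)\le0$.

**Theorem 1a.** In place of the condition in Step 1, suppose that some convex combination of $p(x^1),\dots,p(x^{k_0})$ has all components at most $-\rho<0$. Then every $\bar x^k$ is feasible, and Theorem 1 and case (A) of Theorem 3 remain true.

*Proof.* Feasibility follows from convexity, so both terms in (2.2) are still nonnegative. The multipliers now satisfy $\pi^k\le0$. Identity (2.1) is unchanged, and $D_k\ge0$ by weak duality. For $\pi\le0$ the hypothesis gives

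$$\max_{i\le k_0}\langle\pi,p(x^i)\rangle\ge\rho\|\pi\|_1\ge\rho\|\pi\|,$$

which yields (2.3). Cells are obtained by partitioning the bounded range of $(F,p)$ in $R^{m+1}$. The proofs use no other properties of the constraints. ∎

The algorithm is a conceptual one, and three limitations matter for any implementation.

a) *Speed.* By Theorem 4, a fixed sample size is not an efficient alternative to the precision rules of [5]. Theorem 3 shows where the time goes: all but polylogarithmically many iterations are spent waiting for a cost low enough to change the master. Under our assumptions, increasing precision serves to accelerate a method which already converges.

b) *Stopping.* Under Theorem 1 we have $z_k=F^*-M_k+o(1)\to-\infty$. The decisions and the averaged multipliers become optimal while the master value diverges. That value cannot be used as an estimate of $F^*$.

c) *Purging.* Inequality (2.4) requires earlier grid points to remain in the master. We have not determined whether convergence survives when nonbasic points are discarded.
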